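# Exact tuning of bifurcations under unknown stimuli

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tuning of a parameter to an unknown bifurcation value while an unmeasured, bounded stimulus acts on the system. For a standard nonlinear hair-cell model, every deterministic adaptation law that is exact in silence is led to a wrong value by some stimulus that tends to zero. In contrast, a single randomized law converges almost surely to the exact bifurcation value for systems in output-feedback form with unknown order and unknown nonlinearities. We assume a single stability threshold with a unique equilibrium below it, bounded trajectories, and an exactly measured output that is not identically zero. The stimulus must be independent of the law's randomness, and one of its components must average to zero at a power rate. For the hair cell, this last condition is automatic. When only the critical value of the hair cell is unknown and the stimuli form a persistent class with nonempty interior, the minimax root-mean-square tuning error up to time $T$ is of order $T^{-1/4}$.

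## 1 Introduction

This paper is about tuning a system to a bifurcation while the system is in use. Moreau, Sontag and Arcak [1] formulated the tuning problem and solved it for two unforced linear models. Our aim is to find out what is possible when the stimulus and the nonlinearity are restored.

Consider a system

$$\dot x=f_\mu(x,u(t)) \tag{1}$$

whose unforced dynamics lose stability at an unknown value $\mu=\mu_0$. An adaptation law observes an output and adjusts $\mu$, with the objective that $\mu(t)\to\mu_0$. It can neither measure nor influence the stimulus $u$.

The problem comes from biology. Hair cells are thought to owe their sensitivity to a self-tuned Hopf bifurcation [2], and neural integrators hold a memory when synaptic feedback cancels decay [3]. Both exist in order to respond to stimuli, and neither can count on silence. The stimulus makes tuning hard because observed activity may come either from instability or from the environment. In [1] it is treated as a small perturbation, and the resulting tuning is approximate. That paper also asks for fundamental limitations of self-tuning, comparable to the internal model principle.

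We prove three results.

1. **Exact tuning requires randomness.** For the forced nonlinear hair-cell model of [1], no deterministic law is exact for all stimuli that tend to zero (Theorem 1).
2. **Randomness suffices.** One law is exact, almost surely, for systems in output-feedback form of unknown order with unknown $C^2$ nonlinearities (Theorem 2). This is the main result. It assumes a single stability threshold with a unique equilibrium below it, bounded trajectories, a nonzero output, and a zero-mean condition on one component of the stimulus. The stimulus is otherwise any bounded signal fixed independently of the law's randomness. In particular, a self-tuned hair cell responds asymptotically like a perfectly tuned one to every such sound.
3. **Exact tuning is slow.** For the hair-cell model with only $\mu_0$ unknown, and a persistent class of stimuli with nonempty interior, the optimal error is of order $T^{-1/4}$ (Theorem 3).

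We close with related work. Moreau and Sontag [4] include the stimulus in the integrator through a time-scale argument, which needs a compatibility condition between the law and the statistics of the activity. Balakrishnan [5] studies a self-tuned oscillator under weak noise. Efimov and Fradkov [6] tune nonlinear models of known structure with adaptive observers, and [7] locates bifurcations by fitting local models on line. We know of no earlier exact result for unknown nonlinearities under large unmeasured stimuli.

Several of our tools are borrowed. Removing an unknown bias by randomization is Fisher's idea [8]. It has been used for linear estimation under arbitrary noise [9, 10, 11]; see [12] for nonlinear identification under adversarial disturbances. Here the only actuator is a gain, whose variations must die out and which has no effect at rest. Searching through growing classes is familiar from universal stabilization [13], and escape from unstable points by noise is familiar from stochastic approximation [14]. The balance between probing and estimation in Theorem 3 also occurs in adaptive linear-quadratic control [15].

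## 2 Self-tuning of a forced oscillator

The hair-cell model of [1] is

$$\ddot z+(\mu_0-\mu)\dot z+\lambda\dot z^3+\omega^2z=u(t),\qquad y=\dot z, \tag{2}$$

with $\lambda,\omega>0$. Throughout the paper $\mu(t)\in[0,1]$, $\mu_0\in(0,1)$, and stimuli are measurable and bounded. An adaptation law is any causal rule that computes $\mu$ from the output $y$ and a random seed; the Appendix gives the definition. The letters $c,C$ denote positive constants that may change from line to line.

We first record what exact tuning achieves.

**Lemma 1.** *(i) The signals $z,y,\dot y$ are bounded by a constant $X$ that depends only on $\lambda$, $\omega$, the initial state and a bound on $|u|$.*

*(ii) Let $\bar z$, with velocity $\bar y$, be any solution of (2) with $\mu\equiv\mu_0$ and the same stimulus. If $\mu(t)\to\mu_0$, then $z-\bar z\to0$ and $y-\bar y\to0$.*

*Proof.* The function $V=\frac12(y^2+\omega^2z^2)+y\arctan z$ is radially unbounded and satisfies
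$$\dot V\le C-\tfrac12\lambda y^4-\omega^2z\arctan z.$$
The right side is negative outside a compact set, which gives (i).

The difference $e=z-\bar z$ satisfies

$$\ddot e+d(t)\dot e+\omega^2e=f,\qquad d=\lambda(y^2+y\bar y+\bar y^2)\ge\lambda\max\{\tfrac14\dot e^2,\tfrac34\bar y^2\}, \tag{3}$$

with $f=(\mu-\mu_0)y$. Put $E=\frac12(\dot e^2+\omega^2e^2)$, so that $\dot E=-d\dot e^2+f\dot e$. For each $l>0$ and any forcing $f$, solutions of this linear equation satisfy

$$E(t)\le C_l\int_t^{t+l}(\dot e^2+f^2). \tag{4}$$

To see this, integrate the equation against a bump function on $[t,t+l]$. Since $d$ is bounded, this bounds a weighted mean of $e$, and hence $\sup|e|$, by the $L^2$ norms of $\dot e$ and $f$. The equation then bounds the $L^2$ norm of $\ddot e$, and hence $\sup|\dot e|$.

If $f\to0$, then (3), (4) and the Cauchy–Schwarz inequality give $E(t+1)\le E(t)-cE(t)^2+o(1)$. Therefore $E\to0$. □

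The next theorem applies even to laws that know $\lambda$, $\omega$ and the initial state.

**Theorem 1.** *Fix $\lambda,\omega>0$, a nonzero initial state and distinct $a,a'\in(0,1)$. Suppose that a deterministic law achieves $\mu(t)\to a$ for (2) with $\mu_0=a$ and $u=0$. Then there is a Lipschitz stimulus tending to zero for which the same law, applied to (2) with $\mu_0=a'$, also gives $\mu(t)\to a$.*

*Consequently, no law whose seed has an atom achieves $\mu(t)\to\mu_0$ almost surely for both values of $\mu_0$ and all Lipschitz stimuli tending to zero.*

The proof plays a recording of one oscillator to the other.

*Proof.* Let $(z,\mu)$ be the closed-loop solution for $\mu_0=a$ and $u=0$. By Lemma 1 with $\bar z=0$, its output $y$ is Lipschitz and tends to zero. The same pair $(z,\mu)$ solves the closed loop for $\mu_0=a'$ and the fixed stimulus $(a'-a)y(t)$. This proves the first claim. For the second, an almost sure statement holds at every seed value of positive probability, and fixing such a value gives a deterministic law. □

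### Discussion of Theorem 1

1. The argument gives a counterpart of the internal model principle [16]. Suppose a law is almost surely exact for both $a$ and $a'$ and for all stimuli in a vector space $\mathcal U$. Then, for every $u,v\in\mathcal U$, the output under $u$ equals $v$ with probability zero. Otherwise one of the stimuli $u\pm(a'-a)v$ would deceive the law. A regulator must be able to reproduce the signals of its environment, whereas an exactly tuned loop must produce a signal that the environment cannot supply.

2. Independence of the stimulus from the seed is essential. A stimulus that reacts instantaneously, $u=(a'-a)y$, makes the two oscillators indistinguishable to any law.

## 3 A system of unknown order

We now consider systems in output-feedback form [17],

$$\dot x=Jx+\phi(y)+\mu by+u(t),\qquad y=x_1. \tag{5}$$

Here $x,b,u\in\mathbb R^n$, $Jx=(x_2,\dots,x_n,0)$, and $\phi:\mathbb R\to\mathbb R^n$ is $C^2$ with $\phi(0)=0$. An observable linear system with output-dependent nonlinearities and an adjustable output gain takes this form after a linear change of coordinates. The linearization at the origin is
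$$A(\mu)=J+(\phi'(0)+\mu b)e_1^T.$$
Let $\alpha(\mu)$ be the largest real part of its eigenvalues. We make the following assumptions.

- **(A1)** For some $\mu_0\in(0,1)$ we have $\alpha<0$ on $[0,\mu_0)$ and $\alpha>0$ on $(\mu_0,1]$. For $\mu\in[0,\mu_0)$ the origin is the only equilibrium of the unforced system.
- **(A2)** The stimulus is bounded, and its last component satisfies $\int_0^tu_n=O(t^\kappa)$ for some $\kappa\in[0,1)$.
- **(A3)** For the given stimulus and initial state there is $X$ such that $|x(t)|\le X$ for all $t\ge0$ and all measurable signals $\mu$ with values in $[0,1]$.
- **(A4)** The output is not identically zero.

Assumption (A4) is a matter of feasibility. If $y\equiv0$ for one signal $\mu$, then $y\equiv0$ for all of them, and the law receives no information.

**Theorem 2.** *There is a single randomized adaptation law with the following property. For every system (5), stimulus and initial state satisfying (A1)–(A4), we have $\mu(t)\to\mu_0$ with probability one. The law observes only $y$ and knows none of $n,\phi,b,u,\kappa,X$, nor any bound on them.*

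The law performs a sequence of stability tests. Whenever the output descends through a chosen small level, the law changes $\mu$ slightly in a random direction. We show that no stimulus can make the resulting statistics of a stable system agree with those of an unstable one. Two time-outs handle outputs that remain too small or too large for this test. A faint additional noise in $\mu$ prevents the stimulus from holding an unstable system near rest.

### The stability test

Fix an integer $j\ge4$ and a dense sequence $\ell_1,\ell_2,\dots$ of distinct points in $(0,1/j)$. A *model* is a triple $(n,b,\phi)$ such that:

- $n\le j$ and $1/j\le|b|\le j$;
- $\phi$ is $C^1$, $\phi(0)=0$, $|\phi'|\le j$, and $\phi'$ is $j$-Lipschitz;
- $\alpha(0)\le0$.

A *background* at level $\ell$ is a pair $(x,u)\in\mathbb R^n\times L^\infty([0,1];\mathbb R^n)$ with $|x|\le j$, $|u|\le j$ and $x_1=\ell$. Given $m\in[0,1]$, let $y^\pm$ be the outputs of the model on $[0,1]$ with initial state $x$, stimulus $u$ and $\mu=m\pm1/j$.

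Draw a background from any probability measure $\nu$, and independently draw a fair sign $\sigma$. We call the distribution of $(\sigma,y^\sigma)$ on $\mathcal Y=\{\pm1\}\times C[0,1]$ a *response* of the model at $(m,\ell)$.

**Lemma 2.** *Let $m\in[0,1]$ and $\varsigma\in\{\pm1\}$. Suppose that two models have a common response at $(m,\varsigma\ell_i)$ for every $i$. Then $\alpha(m)>0$ holds for both models or for neither.*

The two models may have different orders and may use different measures $\nu$.

*Proof.* Let $\mathcal I$ denote integration from $0$, and define polynomials in $\theta$ by
$$B(\theta)=\sum_{k=1}^nb_k\theta^k,\qquad \Phi(\theta,y)=y-\sum_{k=1}^n\phi_k(y)\theta^k.$$
Integrating (5) one row at a time gives

$$y-\sum_k\mathcal I^k\phi_k(y)=B(\mathcal I)(\mu y)+v, \tag{6}$$

where $v$ depends on the background but not on $\sigma$.

Fix one of the levels $\ell=\varsigma\ell_i$. For $\psi\in C^1(\mathbb R)$ put
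$$\langle\psi\rangle(s)=2\,\mathbb E\big[\sigma\psi(y^\sigma(s))\big]=\int\big[\psi(y^+(s))-\psi(y^-(s))\big]\,d\nu .$$
Multiplying (6) by $2\sigma$ and taking expectations removes $v$:

$$\langle\mathrm{id}\rangle-\sum_k\mathcal I^k\langle\phi_k\rangle=B(\mathcal I)q,\qquad q=2\,\mathbb E\big[\sigma(m+\sigma/j)y^\sigma\big]. \tag{7}$$

Both $q$ and $\langle\cdot\rangle$ are determined by the response, so they are the same for the two models. Mark the second model with tildes. Eliminating $q$ between the two versions of (7) gives

$$\sum_k\mathcal I^k\langle\psi_k\rangle=0,\qquad\text{where}\quad \sum_k\psi_k(y)\theta^k=\tilde B(\theta)\Phi(\theta,y)-B(\theta)\tilde\Phi(\theta,y). \tag{8}$$

These sums are finite, and the functions $\psi_k$ do not depend on the level.

Let $b_r$ be the first nonzero entry of $b$. Subtracting the equations (6) for $y^+$ and $y^-$ gives
$$y^+-y^-=j^{-1}B(\mathcal I)(y^++y^-)+O\big(\mathcal I|y^+-y^-|\big).$$
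Since $y^\pm(s)=\ell+O(s)$, Gronwall's inequality yields
$$y^+(s)-y^-(s)=\frac{2\ell b_r}{j}\frac{s^r}{r!}+O(s^{r+1}),$$
uniformly over backgrounds. Hence, as $s\downarrow0$,

$$\mathcal I^k\langle\psi\rangle(s)=\frac{2\ell b_r}{j}\,\psi'(\ell)\frac{s^{r+k}}{(r+k)!}+o(s^{r+k}). \tag{9}$$

We claim that every $\psi_k$ is constant on the open interval between $0$ and $\varsigma/j$. Otherwise take the least $k$ for which this fails, and choose a level $\ell=\varsigma\ell_i$ with $\psi_k'(\ell)\ne0$. For small $s$ all outputs remain in that interval, so the terms of (8) with smaller index vanish. By (9), the term of index $k$ has exact order $s^{r+k}$, and the later terms are $o(s^{r+k})$. This contradicts (8).

By continuity, $\psi_k'(0)=0$ for all $k$. With $P(\theta)=\partial_y\Phi(\theta,0)$, this says $\tilde BP=B\tilde P$. Therefore
$$(P-mB)\tilde P=(\tilde P-m\tilde B)P.$$
Now $P(\theta)-\mu B(\theta)=\det(\mathrm{Id}-\theta A(\mu))$. Since $\alpha(0)\le0$ for both models, $P$ and $\tilde P$ have no zeros in $\operatorname{Re}\theta>0$. Thus $P-mB$ and $\tilde P-m\tilde B$ have the same zeros there. These zeros are the reciprocals of the eigenvalues with positive real part. □

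We next reduce Lemma 2 to finitely many measurements. Since $\mathcal Y$ is a separable metric space, there are Lipschitz functions $F_1,F_2,\dots:\mathcal Y\to[-1,1]$ whose integrals determine probability measures. A *signature* of a model at $(m,\varsigma)$ is an array
$$S_{il}=\int F_l\,d\pi_i,\qquad i,l\ge1,$$
where $\pi_i$ is a response at $(m,\varsigma\ell_i)$. Call the signature *stable* if $\alpha(m)\le-1/j$, and *unstable* if $\alpha(m)\ge1/j$.

**Lemma 3.** *There is $N=N_j$ such that any stable and any unstable signature at the same $(m,\varsigma)$ differ by more than $2/N$ in some entry with $i,l\le N$.*

*Proof.* Otherwise choose a violating pair for each $N$, and pass to a subsequence with constant orders and constant $\varsigma$. Models of a given order form a compact set under $C^1$ convergence on compact intervals. Backgrounds at a given level form a compact metrizable set when stimuli carry the weak-* topology. By a diagonal argument we may assume that $m$, both models, and the measures $\nu$ at every level converge.

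Weak-* convergence of these stimuli implies uniform convergence of their integrals. By Gronwall's inequality, $y^\pm$ therefore depend continuously on the model, $m$ and the background. In the limit we obtain a stable and an unstable signature that are equal. This contradicts Lemma 2. □

Put $M=M_j=j^2N^4$. Choose $\eta_j\in(0,1/j]$ so small that adding to $\mu$ any signal bounded by $\eta_j$ changes $F_l(\sigma,y^\sigma)$ by at most $1/(2N)$ for $l\le N$. By Gronwall's inequality, one choice works for all models, backgrounds, signs and $m$.

### The adaptation law

A *dyadic interval* is an interval $I=[s,s+2^{-k})$ with $k\ge1$ and $s\in2^{-k}\mathbb Z_{\ge0}$. The seed consists of fair signs $\sigma_1,\sigma_2,\dots$ and variables $\zeta_I$, uniform on $[0,1]$, one for each dyadic interval. All are independent. Put
$$w(t)=\sum_I|I|\,\zeta_I\mathbf 1_I(t)\in[0,1].$$

The law runs in stages $j=4,5,\dots$. Stage $j$ has a base value $m_j\in[2/j,1-2/j]$, with $m_4=1/2$. It uses the levels and constants chosen above for this $j$, and applies $\mu=m_j+\eta_jw(t)$ except during probes. It repeats the following cycle until it reaches a verdict.

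1. **Wait for activity.** Wait until $|y|\ge1/j$. For a dyadic interval $I=[s,s+2^{-k})$ put $T_I=j(s+k+1/\eta_j)$. As soon as the current wait covers $[s,s+T_I]$ for some $I$ with $|y(s)|\ge j|I|$, end the stage with the verdict *raise*.

2. **Wait for a return.** Let $\varsigma$ be the sign of $y$. Let $i$ be the least index such that this stage has made fewer than $M$ probes at level $\varsigma\ell_i$. Wait until $y=\varsigma\ell_i$. If this wait begins at time $t$ and reaches the duration $D=t+\exp(j/\ell_i)$, end the stage with the verdict *lower*.

3. **Probe.** Take the next unused sign $\sigma$. Apply $\mu=m_j+\sigma/j+\eta_jw$ for one unit of time, and record the sign and the output as a point of $\mathcal Y$. If some level $\varsigma\ell_i$ with $i\le N$ has had fewer than $M$ probes, return to step 1.

4. **Decide.** For $i,l\le N$, let $\hat S_{il}$ be the mean of $F_l$ over the records at level $\varsigma\ell_i$. The verdict is *lower* if some unstable signature at $(m_j,\varsigma)$ is within $1/N$ of $\hat S$ in all these entries. Otherwise it is *raise*.

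After the verdict, add $1/j$ to $m_j$ for *raise* or subtract $1/j$ for *lower*. Project the result onto $[2/(j+1),1-2/(j+1)]$ to obtain $m_{j+1}$.

Only finitely many of the deadlines $s+T_I$ fall in any bounded interval, so step 1 is well defined. Every stage and every probe lasts at least one unit of time, so switching times do not accumulate. During stage $j$ we have $|\mu-m_j|\le2/j$, and hence $\mu\in[0,1]$.

### Proof of Theorem 2

Fix a system, stimulus and initial state satisfying (A1)–(A4). Constants may depend on these and on the tolerance $\delta$ below, but not on $j$ or the seed.

Suppose two parameter signals agree before time $s$ and differ by a constant $p$ on an interval $I=[s,s+|I|)$ with $|I|\le1$. On $I$, the difference $\Delta$ of the two solutions satisfies $\dot\Delta=pby+O(|\Delta|)$, and $y=y(s)+O(|I|)$. Gronwall's inequality gives

$$\big|\Delta(s+|I|)-p|I|y(s)b\big|\le C_0|p||I|^2. \tag{10}$$

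Note that $b\ne0$ by (A1).

**(a) Almost surely every stage ends.** We first show that, almost surely, $y$ does not vanish on a half-line.

Between switching times $\mu=a+\eta w$, where $(a,\eta)$ belongs to a fixed countable set and $\eta>0$. Fix such a pair and a dyadic interval $I$ with left endpoint $s$. Let $\xi$ be the solution that follows the closed loop until time $s$ and uses $\mu=a+\eta w$ from then on. Consider the event that $|y(s)||b|>C_0|I|$ and $\xi_1$ vanishes on a half-line.

Condition on the whole seed except $\zeta_I$. This fixes the trajectory up to time $s$. Suppose two distinct values of $\zeta_I$ lie in the event. By (10), they give different states at the end of $I$. Afterwards both solutions obey the same equation, so their difference $\Delta$ never vanishes. But once both outputs are zero we have $\dot\Delta=J\Delta$ and $\Delta_1\equiv0$, which forces $\Delta=0$. Thus at most one value of $\zeta_I$ lies in the event, and the event has probability zero.

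Now suppose that $t^*=\sup\{t:y(t)\ne0\}$ is finite. It is positive by (A4). On some interval $(t',t^*)$ we have $\mu=a+\eta w$ for a single pair $(a,\eta)$. This interval contains a dyadic $I$ with $|y(s)||b|>C_0|I|$. Since $\mu$ has no effect after $t^*$, the corresponding $\xi$ equals $x$. Hence one of countably many null events has occurred.

Almost surely, therefore, there are arbitrarily late dyadic intervals with $|y(s)|\ge j|I|$, and every wait in step 1 ends. Step 2 has a deadline, and a stage has at most $2NM$ cycles. This proves (a).

Fix $\delta>0$ with $\delta<\min\{\mu_0,1-\mu_0\}$. Call a verdict *wrong* if it is *raise* while $m_j\ge\mu_0+\delta$, or *lower* while $m_j\le\mu_0-\delta$. We show that almost surely only finitely many verdicts are wrong.

**(b) Wrong verdicts in step 1.** Let $m\in[\mu_0+\delta,1]$. The vector $b$ has a nonzero component in the unstable spectral subspace of $A(m)$. Otherwise a left eigenvector for an unstable eigenvalue would annihilate $b$, and that eigenvalue would also belong to $A(0)$.

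Choose $\gamma>0$ below all the positive real parts of eigenvalues of $A(m)$. In a suitable basis, $A(m)-\gamma\,\mathrm{Id}=\operatorname{diag}(A_+,A_-)$ with $-A_+$ and $A_-$ Hurwitz; the second block may be absent. Let $Q_\pm>0$ solve $Q_\pm A_\pm+A_\pm^TQ_\pm=\pm\mathrm{Id}$, and put $Q=\operatorname{diag}(KQ_+,-Q_-)$. For large $K$,

$$b^TQb>0,\qquad QA+A^TQ>2\gamma Q \tag{11}$$

holds for $A=A(m)$, and hence for all nearby matrices $A$. By compactness, there are finitely many pairs $(Q,\gamma)$ and a radius $\rho>0$ such that, for each $m\in[\mu_0+\delta,1]$, one pair satisfies (11) for all $A$ within $\rho$ of $A(m)$. Let $\gamma_0$ be the least of these rates.

Fix $I=[s,s+2^{-k})$ and consider the event that $I$ causes a wrong verdict in step 1 of stage $j$. Condition again on everything except $\zeta_I$, and let $\zeta,\zeta'$ be two values in the event. They give the same $m_j$. Up to time $s+T_I$, their parameter signals differ only on $I$, by $p=\eta_j|I|(\zeta-\zeta')$. Since $|y(s)|\ge j|I|$, estimate (10) gives
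$$\Delta(s+|I|)=p|I|y(s)\big(b+O(1/j)\big).$$
For large $j$, the function $V=\Delta^TQ\Delta$ is therefore at least $cp^2|I|^4$ at the end of $I$.

From then until $s+T_I$, both outputs are at most $1/j$ in modulus, so $\dot\Delta=(A(m_j)+O(1/j))\Delta$. For large $j$, (11) gives $\dot V\ge2\gamma V$. Since $V$ is bounded by (A3), we obtain
$$|\zeta-\zeta'|\le C\eta_j^{-1}8^ke^{-\gamma_0T_I}.$$
The right side also bounds the probability of the event. When $\gamma_0j\ge3$, summing over $I$ bounds the probability of a wrong verdict in step 1 by
$$C\eta_j^{-1}e^{-3/\eta_j}\sum_{k\ge1}8^ke^{-3k}\sum_{s\in2^{-k}\mathbb Z_{\ge0}}e^{-3s}\le Ce^{-j}.$$
Here the inner sum is at most $2^{k+1}$, and $16<e^3$.

**(c) Wrong verdicts in step 2.** Extend $\phi_n(y)/y+\mu b_n$ continuously to $y=0$. This function has no zero on $[-X,X]\times[0,\mu_0-\delta/2]$. Indeed, a zero with $y\ne0$ would give a nonzero equilibrium of the unforced system, and a zero with $y=0$ would make $A(\mu)$ singular. The function therefore has constant sign and modulus at least $c$.

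Suppose that $m_j\le\mu_0-\delta$, that $j$ is large, and that the deadline in step 2 is reached. Throughout the wait, $\mu\le\mu_0-\delta/2$ and $\varsigma y\ge\ell_i$. Integrate
$$\dot x_n=\phi_n(y)+\mu b_ny+u_n$$
over the wait. Since $D\ge\max\{t,1\}$, assumptions (A2) and (A3) give $\ell_iD\le CD^\kappa$. On the other hand,
$$\ell_iD^{1-\kappa}\ge\ell_i\exp\big((1-\kappa)j/\ell_i\big)\ge(1-\kappa)j.$$
So step 2 gives no wrong verdict when $j$ is large.

**(d) Wrong verdicts in step 4.** Multiply $\phi$ by a smooth cutoff equal to one on $[-X,X]$. This does not alter the trajectories, and it makes the true system a model for all large $j$. For large $j$, the state at the start of a probe and the stimulus during that probe form a background.

Number the probes chronologically, and let $y_k^\pm$ be the two model outputs for the background and base value of probe $k$. These outputs, and the stage and level of the probe, are determined by $w$ and $\sigma_1,\dots,\sigma_{k-1}$. We have
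$$F_l(\sigma_k,y_k^{\sigma_k})=\tfrac12\big[F_l(1,y_k^+)+F_l(-1,y_k^-)\big]+\sigma_k\beta_{kl},$$
where $|\beta_{kl}|\le1$ and $\beta_{kl}$ is determined by the same variables.

Sum $\sigma_k\beta_{kl}$ over the probes of stage $j$ at a given level. This is a sum of martingale differences with at most $M$ nonzero terms, so its second moment is at most $M$. It exceeds $M/(2N)$ in modulus with probability at most $4N^2/M$. There are $2N$ levels and $N$ functions. Hence, with probability at least $1-8/j^2$, none of these sums exceeds $M/(2N)$ in modulus.

Suppose this holds and step 4 is reached. At each level $\varsigma\ell_i$ with $i\le N$, take for $\nu$ the empirical distribution of the $M$ backgrounds. At the other levels take any $\nu$. This defines a signature $S$ of the true system. By the choice of $\eta_j$,
$$|\hat S_{il}-S_{il}|\le1/N\qquad(i,l\le N).$$
For large $j$, the signature $S$ is unstable if $m_j\ge\mu_0+\delta$ and stable if $m_j\le\mu_0-\delta$. In the first case the verdict is *lower*. In the second case it is *raise*, by Lemma 3.

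**(e) Convergence.** By (b)–(d) and the Borel–Cantelli lemma, almost surely only finitely many verdicts are wrong. For large $j$, the projection does not increase the distance to $\mu_0$. Thus $|m_j-\mu_0|$ eventually decreases by at least $1/j$ whenever it is at least $\delta$, and otherwise increases by at most $1/j$.

Since $\sum1/j=\infty$, it follows that $\limsup|m_j-\mu_0|\le\delta$. Letting $\delta\to0$ along a sequence gives $m_j\to\mu_0$ almost surely. Together with (a) and $|\mu-m_j|\le2/j$, this proves the theorem. □

### Discussion of Theorem 2

1. The oscillator (2) has the form (5), with
$$x=(y,-\omega^2z),\qquad \phi(y)=(-\mu_0y-\lambda y^3,\,-\omega^2y),\qquad b=(1,0)$$
and stimulus $(u,0)$. Assumptions (A1) and (A2) are immediate, and Lemma 1 gives (A3). That lemma also turns convergence of $\mu$ into an input-to-state statement.

   **Corollary.** *Apply the law of Theorem 2 to (2), with any $\lambda,\omega>0$, any $\mu_0\in(0,1)$, and any bounded stimulus and initial state for which $\dot z\not\equiv0$. Almost surely $\mu(t)\to\mu_0$, and the difference between the state and that of the perfectly tuned oscillator under the same stimulus tends to zero.*

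2. The theorem covers the saturating integrator $\dot y=(\mu-\mu_0)y-\lambda y^3+u$ under (A2) and (A4). It does not cover the linear integrator, which violates (A3). In higher dimensions, nothing is assumed about the number of critical eigenvalues or the speed at which they cross the imaginary axis.

3. The zero-mean condition cannot simply be dropped. Let $h$ be smooth, even and increasing on $[0,\infty)$, with $h(0)=\mu_0$ and $h(y)=1+y^2$ for $|y|\ge1$. The solution of $\dot y=(\mu-h(y))y+3$ with $y(0)=1$ stays in $[1,\infty)$. It therefore carries no information about $\mu_0$.

4. A structural restriction such as (5) is also needed. The complex equation $\dot\xi=(\mu-h(|\xi|)+\mathrm i\omega)\xi+3e^{\mathrm i\omega t}$, with $\xi(0)=1$, is the preceding example in a rotating frame. Its stimulus has zero mean, yet no law tunes this family, even from the full state.

5. Theorem 2 settles a question of possibility. Its law uses exact measurements and constants obtained by compactness, and it comes with no rate. We do not propose it as a biophysical mechanism.

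## 4 The speed of self-tuning

We return to (2) and ask how fast exact tuning can be when only $\mu_0$ and the stimulus are unknown. The law may now use $\lambda$, $\omega$ and the initial state, and so it knows both $y$ and $z$.

Call a set $\mathcal K\subset L^\infty(0,\infty)$ *persistent* if it is bounded and no sequence of translates $u_k(t_k+\cdot)$, with $u_k\in\mathcal K$ and $t_k\ge0$, converges weak-* to a constant. An example is the set of stimuli within $a/2$ of a tone $a\sin\Omega t$, for any $a,\Omega>0$. The minimax tuning error is
$$R(T)=\inf_{\text{laws}}\ \sup_{\mu_0\in(0,1),\,u\in\mathcal K}\Big(\frac1T\,\mathbb E\int_0^T(\mu-\mu_0)^2\,dt\Big)^{1/2}.$$

**Theorem 3.** *Fix $\lambda,\omega>0$, an initial state and a persistent set $\mathcal K$ with nonempty interior in $L^\infty$, all known to the law. There are $c,C>0$ such that, for all large $T$,*
$$cT^{-1/4}\le R(T)\le CT^{-1/4}.$$
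*The upper bound is attained by a law that does not depend on $T$.*

The upper bound uses random signs as instrumental variables. For the lower bound, we construct random stimuli under which two oscillators are hard to distinguish unless $\mu$ is moved away from $\mu_0$.

*Proof.* The bound $X$ of Lemma 1 is uniform over $\mathcal K$. We first show that there are $L,l,c>0$ such that, for all $\mu_0$, all signals $\mu$ and all $u\in\mathcal K$,

$$\text{each interval of length }L\text{ contains one of length }l\text{ on which }|y|\ge c. \tag{12}$$

Otherwise, because outputs are uniformly Lipschitz, some translates of outputs would tend to zero locally uniformly on $[0,\infty)$. Along a subsequence, the corresponding translates of $z$ would tend to a constant. By (2), the translated stimuli would converge weak-* to a constant, contrary to persistence.

**Upper bound.** Fix a small sampling period $\tau$. Divide time into epochs consisting of $N=1,2,4,\dots$ sampling intervals. In an epoch of size $N$ put $\varepsilon=\frac12N^{-1/4}$. On its $k$th interval $I_k$ apply $\mu=m+\varepsilon\sigma_k$, where $\sigma_k$ is a fresh fair sign and $m\in[\varepsilon,1-\varepsilon]$ is fixed for the epoch. Let $y_k$ be the output at the start of $I_k$, and compute
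$$D_k=\int_{I_k}y,\qquad G_k=\int_{I_k}(\mu y-\lambda y^3-\omega^2z)-(y_{k+1}-y_k).$$
By (2), $G_k=\mu_0D_k-U_k$ with $U_k=\int_{I_k}u$. At the end of the epoch form

$$\hat\mu=\frac{\sum\sigma_ky_kG_k}{\sum\sigma_ky_kD_k}=\mu_0-\frac{\sum\sigma_ky_kU_k}{\sum\sigma_ky_kD_k}, \tag{13}$$

taking $\hat\mu=1/2$ if the denominator is zero. The next base value $m'$ is the projection of $\hat\mu$ onto the interval allowed in the next epoch.

The last numerator in (13) is a sum of bounded martingale differences, so its second moment is at most $CN$. As in (10), the two possible outputs at time $s$ into $I_k$ differ by $2\varepsilon(y_ks+O(s^2))$. The conditional mean of $\sigma_ky_kD_k$ given the past is therefore
$$\varepsilon\tau^2\big(\tfrac12y_k^2+O(\tau)\big).$$
If $\tau\le l/2$ and $N\tau\ge L$, then (12) gives $\sum y_k^2\ge cN$, with $c$ independent of $\tau$. We can thus fix $\tau$ so small that these conditional means sum to at least $c_1\varepsilon N$, for some $c_1>0$ and all large $N$.

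The denominator of (13) differs from this sum by a martingale with second moment at most $CN$. Hence it is below $c_1\varepsilon N/2$ with probability at most $C/(\varepsilon^2N)$. Using $|m'-\mu_0|\le1$ on that event and (13) on its complement, we obtain
$$\mathbb E(m'-\mu_0)^2\le C\Big(\varepsilon^2+\frac1{\varepsilon^2N}\Big)\le CN^{-1/2}.$$
An epoch of size $N$ therefore contributes at most $C\sqrt N$ to $\mathbb E\int(\mu-\mu_0)^2$. The epochs that meet $[0,T]$ contribute at most $C\sqrt T$ in total.

**Lower bound.** Let $\mathcal K$ contain the ball of radius $2r$ about $u_*$. Let $W$ be a Brownian motion independent of the seed, and define

$$dY=-4\tan Y\,dt+dW,\qquad Y(0)=0. \tag{14}$$

With $H=\sec^2Y$, the generator $\mathcal L$ of this diffusion satisfies

$$\mathcal LH=6H-5H^2,\qquad \mathcal L(H^3)=6H^3-3H^4\le6. \tag{15}$$

In particular, $Y$ stays in $(-\pi/2,\pi/2)$. Put $u=u_*+rY$. Let $\bar z,\bar y$ be the response of the perfectly tuned oscillator to $u$ from the given initial state.

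Set $\delta=c_2T^{-1/4}$, with $c_2>0$ to be chosen. Apply an arbitrary law in two experiments:

- in the first, $\mu_0=\frac12$ and the stimulus is $u$;
- in the second, $\mu_0=\frac12+\delta$ and the stimulus is $u+\delta\bar y$.

For large $T$ both stimuli lie in $\mathcal K$, and both are independent of the seed. Suppose that the law has worst-case error at most $\delta/4$. Then in each experiment

$$\mathbb E\int_0^T(\mu-\mu_0)^2\le\delta^2T/16. \tag{16}$$

Let $(z,\mu)$ be the solution in the second experiment, and put $g=\delta(\bar y-y)/r$. The same pair is the closed-loop solution for $\mu_0=\frac12$ and the stimulus $u_*+r(Y+g)$. The process $g$ is adapted and Lipschitz, with $g(0)=0$ and $|g|\le\delta':=2X\delta/r$.

We first bound $g$. The difference $e=z-\bar z$ solves (3), with zero initial data and
$$f=(\mu-\tfrac12-\delta)y+\delta\bar y.$$
Apply (12) to $\bar y$. By (3) and (4), the energy of the homogeneous equation drops by a fixed factor on each interval of length $L$. That equation is thus uniformly exponentially stable. Variation of constants and Young's inequality give $\int_0^T(e^2+\dot e^2)\le C\int_0^Tf^2$, and the equation gives the same bound for $\ddot e$. Since $g=-\delta\dot e/r$, assumption (16) yields

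$$\mathbb E\int_0^T(g^2+\dot g^2)\le C\delta^4T. \tag{17}$$

Next we compare $Y+g$ with $Y$. Let $\vartheta$ be the first time at which $\cos Y=2\delta'$. By (15),
$$\mathbb P(\vartheta\le T)\le(1+6T)(2\delta')^6=O(T^{-1/2}).$$
Up to time $\vartheta$, the process $Y+g$ solves (14) with $W$ replaced by $\tilde W=W+\int_0^\cdot\beta$, where
$$\beta=\dot g+4\big(\tan(Y+g)-\tan Y\big),\qquad |\beta|\le|\dot g|+16H|g|.$$
The bound holds because the cosine is at least $\frac12\cos Y$ between $Y$ and $Y+g$. Set $\beta=0$ after $\vartheta$.

By Itô's formula, the drift of the nonnegative process $Hg^2$ is
$$(6H-5H^2)g^2+2Hg\dot g\le-H^2g^2+3g^2+\dot g^2.$$
This process starts at zero, so
$$\mathbb E\int_0^{T\wedge\vartheta}H^2g^2\le\mathbb E\int_0^T(3g^2+\dot g^2).$$
With (17) we get $\mathbb E\int_0^T\beta^2\le Cc_2^4$, where $C$ depends neither on $c_2$ nor on the law.

The drift $\beta$ is bounded and adapted. By Girsanov's theorem and Pinsker's inequality, the distributions of $(\text{seed},\tilde W)$ and $(\text{seed},W)$ on $[0,T]$ differ on any event by at most $\frac12(\mathbb E\int_0^T\beta^2)^{1/2}$. On $\{\vartheta>T\}$, the signal $\mu|_{[0,T]}$ of the second experiment is the same function of $(\text{seed},\tilde W)$ as that of the first is of $(\text{seed},W)$. Hence the probabilities of any event concerning $\mu|_{[0,T]}$ in the two experiments differ by at most
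$$Cc_2^2+O(T^{-1/2}).$$
For small $c_2$ and large $T$, this is less than $1/2$.

Now consider the event $\|\mu-\frac12\|_{L^2[0,T]}<\delta\sqrt T/2$. By (16) and Markov's inequality, it has probability at least $3/4$ in the first experiment. On this event $\|\mu-\frac12-\delta\|_{L^2[0,T]}>\delta\sqrt T/2$, so it has probability at most $1/4$ in the second. This contradiction proves $R(T)\ge\delta/4$. □

### Discussion of Theorem 3

1. The exponent expresses a trade-off. Fluctuations of size $\varepsilon$ in $\mu$ locate $\mu_0$ to within a multiple of $1/(\varepsilon\sqrt T)$, but they are themselves a tuning error. The lower bound shows that no causal law improves on the order obtained by balancing the two.

2. Every ball about $u=0$ contains a persistent set with nonempty interior. The lower bound therefore also applies to the class of all stimuli of any fixed positive amplitude, however small, with a constant that depends on the amplitude.

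3. We do not know whether the order $T^{-1/4}$ can be attained without persistence, or what the optimal rate is when the nonlinearity is unknown.

## A Adaptation law definitions

**Definition 1.** *An adaptation law consists of a random element of a Polish space, called the seed, and a rule that assigns to each seed value and each output signal a measurable signal $\mu:[0,\infty)\to[0,1]$. We require the following.*

1. *The restriction of $\mu$ to $[0,t]$ depends only on the seed and on the output over $[0,t]$.*
2. *For each seed value and each system, initial state and stimulus under consideration, the closed loop has exactly one solution on $[0,\infty)$.*
3. *The restriction of this solution to $[0,t]$ is a measurable function of the seed and of the stimulus over $[0,t]$.*

*The law is deterministic if its seed is constant. The seed has an atom if it takes some value with positive probability.*

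Unless a random stimulus is introduced explicitly, probabilities refer to the seed, with the stimulus held fixed.
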